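# Convergence or Collapse of Constraint Relaxed Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient prior for a sparse matrix with orthonormal columns multiplies a continuous shrinkage density by a kernel that penalizes departures from orthonormality. We determine what the resulting posterior converges to as the penalty is tightened. For global-local priors with one global scale there are exactly two outcomes, separated by an explicit index. Either the sharply constrained posterior exists and is the limit, or the posterior collapses, whatever the data, onto the finitely many matrices whose columns are signed coordinate vectors. For an $n\times d$ matrix, the Dirichlet–Laplace prior collapses if and only if its concentration parameter is at most $(d-1)/(n+d-2)$. The horseshoe with a half-Cauchy global scale collapses if and only if $d\ge4$. We also find the order of the marginal likelihood and the scale of the collapse, and give a determinant correction that prevents it.

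## 1 Introduction

Loading matrices in factor models are often required to be both orthonormal and sparse. Orthonormality removes ambiguities of rotation and scale, and sparsity ties each factor to a few variables. Few distributions on the Stiefel manifold express sparsity directly.

Duan et al. (2018) proposed a simple construction. They multiply an unconstrained prior by $\exp(-\lambda^{-1}\|U'U-I\|)$ with $\lambda$ small, and apply this to the Dirichlet–Laplace prior in a study of brain networks. Their Theorem 3 shows that relaxed posterior expectations approach sharply constrained ones, provided that certain integrals over the level sets of the constraint are finite and continuous. Shrinkage densities are unbounded on the coordinate hyperplanes, which meet the Stiefel manifold in a highly degenerate way. It is therefore unclear whether the theorem covers this application. We ask what the relaxed posterior actually converges to.

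One might expect a sequence of increasingly sparse limits as the shrinkage gets stronger. Instead there is a single transition. On one side of it the limit is the sharp posterior. On the other side, and at the transition itself, every column of the limit has exactly one nonzero entry. Several default priors are on the second side.

Limits of penalized densities are well understood when the base density is regular (Hwang, 1980). Recent work treats distance-to-set penalties (Presman and Xu, 2023), determinant corrections (Cottom and Olsson, 2026) and relaxed projections (Duan et al., 2026). Shrinkage has been combined with linear constraints by Ling and Dan (2025), and with orthonormality through Givens angles (Pourzanjani et al., 2021) and polar projection (Jauch et al., 2025). The last two constructions do not condition a shrinkage prior on the constraint. The collapse of the horseshoe reported by Lee et al. (2020) is a different effect, driven by the data in an unconstrained model.

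The closest mathematical results are the Brascamp–Lieb inequality on the rotation group (Barthe et al., 2011) and the intersection inequality of Busemann (1953). They imply that the sharp Dirichlet–Laplace prior is proper when its concentration exceeds $1/2$, or exceeds $1/n$ if $d=2$. Such inequalities do not identify the limit when propriety fails.

Our main contribution is a complete classification of the limit, including random global scales and all boundary cases. The proof rests on a description of the ways in which many entries of a uniformly distributed orthonormal matrix can be small at once.

## 2 Shrinkage under a Relaxed Constraint

### 2.1 Notation and Framework

Fix $n\ge d\ge2$. Let $\nu(U)=U'U-I_d$ for $U\in\mathbb R^{n\times d}$, and let $\mu$ be the uniform distribution on $\mathcal V=\{\nu=0\}$. Put
$$m=n-d,\qquad D=\binom d2,\qquad s=D+d,\qquad N=nd-s,\qquad a_*=\frac{d-1}{n+d-2}\le\frac12 .$$
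Thus $\mathcal V$ has dimension $N$. A *coordinate frame* is a member of $\mathcal V$ whose columns are signed coordinate vectors. These form a finite set $\mathcal E$. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Positive constants $c,C$ may depend on the dimensions and the model.

Given a global scale $\tau>0$, the entries of $U$ are independent with density $\tau^{-1}\phi(u/\tau)$. The marginal law of $U$ is $\Pi$, with density $\pi$. We assume the following.

(a) The density $\phi$ is even, and is positive, continuous and nonincreasing on $(0,\infty)$.

(b) On $(0,1]$, either $\phi(u)\asymp u^{a-1}$ with $0<a\le1/2$, or $\phi(u)\lesssim u^{a-1}$ with $1/2<a\le1$.

(c) For some $\alpha,b\in(0,\infty]$, we have $\phi(u)\asymp u^{-1-\alpha}$ for $u\ge1$ and $\mathrm{pr}(\tau\le u)\asymp u^b$ for $0<u\le1$. An infinite exponent means that the upper bound holds for every finite exponent. A fixed $\tau$ has $b=\infty$.

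(d) The likelihood $\mathcal L(U)$ is bounded and continuous, and is positive on $\mathcal V$.

For any norm on symmetric matrices, the relaxed posterior $\tilde\Pi_\lambda$ has density
$$\tilde\pi_\lambda(U)=Z_\lambda^{-1}\mathcal L(U)\,\pi(U)\exp\{-\|\nu(U)\|/\lambda\}.$$
The co-area Jacobian of $\nu$ is constant on $\mathcal V$, so the sharp posterior is proportional to $\mathcal L\pi\,\mathrm d\mu$. It exists if and only if $Z_0=\int\pi\,\mathrm d\mu$ is finite.

### 2.2 Constructing the Index

An informal count shows which quantities matter. Away from the coordinate hyperplanes, the event $\|\nu(U)\|\le\lambda$ has prior probability of order $\lambda^{d+D}$, one factor of $\lambda$ for each equation. Near a coordinate frame $E$, the $D$ orthogonality equations hold to order $\lambda$ automatically once the entries outside the support of $E$ are small enough. Table 1 lists three ways for this to happen, with $\beta=b+\alpha d$.

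| Order of $\tau$ | $U-E$ in the nonzero rows of $E$ | Remaining rows | Prior probability |
|---|---|---|---|
| $1$ | $\lambda$ | $\lambda^{1/2}$ | $\lambda^{d+aD/a_*}$ |
| $\lambda^{1/2}$ | $\lambda$ | $\lambda^{1/2}$ | $\lambda^{d+aD+\beta/2}$ |
| $\lambda$ | $\lambda$ | $\lambda$ | $\lambda^{d+\beta}$ |

*Table 1: Three ways of nearly satisfying the constraint through shrinkage.*

The largest of these probabilities is $\lambda^{d+\kappa D}$, where
$$\kappa=\min\Big\{\frac a{a_*},\ \ a+\frac{\beta}{2D},\ \ \frac\beta D\Big\}.\tag{1}$$
The difficulty is to show that no other pattern of small entries, at any combination of scales, competes with these three.

## 3 Theory

We begin with the main result. All limits are as $\lambda\to0^+$.

**Theorem 1.** *Assume (a)–(d).*

*(i) If $\kappa>1$, then $Z_0<\infty$ and $\tilde\Pi_\lambda$ converges weakly to the sharp posterior.*

*(ii) If $\kappa\le1$, then $Z_0=\infty$ and $\tilde\Pi_\lambda$ converges weakly to*
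$$\frac{\sum_{E\in\mathcal E}\mathcal L(E)\,\delta_E}{\sum_{E\in\mathcal E}\mathcal L(E)} .$$

In case (ii) the data only reweight the coordinate frames. This does not contradict Theorem 3 of Duan et al. (2018), whose hypotheses fail when $Z_0=\infty$. The next result quantifies the collapse.

**Theorem 2.** *Assume (a)–(d).*

*(i) If $\kappa>1$, then $Z_\lambda\asymp\lambda^{d+D}$. If $\kappa\le1$, then $\lambda^{d+\kappa D}\lesssim Z_\lambda\lesssim\lambda^{d+\kappa D}|\log\lambda|^C$.*

*(ii) If $\beta=\infty$ and $a\le a_*$, then $Z_\lambda\asymp\lambda^{d+ad(n+d-2)/2}|\log\lambda|^k$, with $k$ as follows.*

| | $d=2$ | $3\le d<n$ | $3\le d=n$ |
|---|---|---|---|
| $a<a_*$ | $n-2$ | $0$ | $0$ |
| $a=a_*$ | $n-1$ | $d$ | $D$ |

*(iii) Suppose that $d\ge3$, that $\kappa<1$, and that only one term attains the minimum in (1). Then $Z_\lambda\asymp\lambda^{d+\kappa D}$. Let $U\sim\tilde\Pi_\lambda$ and let $E$ be the nearest coordinate frame. Then $U-E=O_p(\lambda)$ in the nonzero rows of $E$. Each remaining entry is of exact order $\lambda^{1/2}$ in probability if the first or second term is the smallest, and is $O_p(\lambda)$ if the third is.*

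Factor models sometimes give each column its own scale. This moves the transition but does not remove it.

**Theorem 3.** *Suppose that the columns have independent scales $\tau_1,\dots,\tau_d$, each distributed as $\tau$, and set $\beta=d(b+\alpha)$ in (1). Then $Z_0<\infty$ if and only if $\kappa>1$. Theorems 1(i), 2(i) and 2(iii) remain valid. Under the hypotheses of Theorem 2(iii), the limit is the one in Theorem 1(ii).*

For separate column scales we do not determine the limit in the remaining cases.

The geometric input is a joint small-ball bound. For $w\in[0,\infty)^{n\times d}$, let
$$P(w)=\mu\{Q:\ |q_{ij}|\le e^{-w_{ij}}\text{ for all }i,j\}.$$
We use $|\cdot|$ and $\operatorname{dist}$ for the $\ell_1$ norm and distance. A *transversal* is a set of positions $(i_1,1),\dots,(i_d,d)$ in distinct rows. A *semimetric* $\gamma$ is a symmetric nonnegative $d\times d$ array with zero diagonal that satisfies the triangle inequality.

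**Definition 1.** The set $\mathcal C$ consists of those $w\ge0$ for which there are a transversal and a semimetric with
$$w_{i_jk}=\gamma_{jk}\ \text{ for all }j,k,\qquad w_{ij}+w_{ik}=\gamma_{jk}\ \text{ for }j\ne k,\ i\notin\{i_1,\dots,i_d\}.$$

This is a finite union of polyhedral cones. Since $1/a_*=2+m/(d-1)$, we have $a_*|w|=\sum_{j<k}\gamma_{jk}$ on $\mathcal C$.

**Proposition 1.** *There is $c_0>0$ such that, uniformly in $w\ge0$ and $t_1,\dots,t_d\ge0$,*
$$P(w)e^{|w|}\lesssim\exp\{a_*|w|-c_0\operatorname{dist}(w,\mathcal C)\},\tag{2}$$
$$P(w)e^{|w|}\lesssim\exp\Big\{\frac{d-1}2\sum_jt_j+\frac12\sum_{i,j}(w_{ij}-t_j)_+\Big\}.\tag{3}$$

The left side measures the excess over independent entries. Without the distance term, (2) follows from Barthe et al. (2011) when $d=n$ and from Busemann (1953) when $d=2$. The distance term is what excludes partially sparse limits, and the absence of logarithmic factors is what settles the boundary cases. The bound (3) handles random scales. Proofs are in the appendices.

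## 4 Correcting the Relaxation

The collapse can be prevented by a factor that does not depend on the prior, and the construction is not specific to orthonormality. Let $\nu:\mathbb R^r\to\mathbb R^s$ be polynomial, with $\{\|\nu\|\le\epsilon_0\}$ compact for some $\epsilon_0>0$. Suppose that $\nabla\nu$ has rank $s$ on $\{\nu=0\}$. Suppose also that the set $\mathcal D^\circ$ of solutions with no zero coordinate is nonempty. Define
$$J=\det(\nabla\nu\,\nabla\nu')^{1/2},\qquad J_{\log}(\theta)=\det\{\nabla\nu\operatorname{diag}(\theta_1^2,\dots,\theta_r^2)\nabla\nu'\}^{1/2}.$$
The second quantity is the co-area Jacobian in the coordinates $\log|\theta_i|$.

**Theorem 4.** *Let $\pi$ be any mixture of product densities whose factors satisfy (a). Let $\mathcal L$ be bounded and continuous, and positive on $\{\nu=0\}$. Then $\mathcal L\pi J_{\log}\exp(-\|\nu\|/\lambda)$ is integrable for every $\lambda>0$. After normalization it converges weakly to a probability distribution on $\mathcal D^\circ$, whose density with respect to $(r-s)$-dimensional Hausdorff measure is proportional to $\mathcal L\pi J_{\log}/J$.*

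The factor $J_{\log}$ is positive wherever the nonzero coordinates alone give $\nabla\nu$ full rank, so the poles of the shrinkage prior survive at all such points. The correction changes the prior, and each evaluation costs an $s\times s$ determinant.

## 5 Priors for Sparse Latent Factor Models

Under the Dirichlet–Laplace prior with concentration $a$, the entries are independent Laplace variables whose scales are independent $\mathrm{Ga}(a,1/2)$ variables (Bhattacharya et al., 2015). Hence $\beta=\infty$, and $\phi(u)\asymp|u|^{a-1}$ near zero when $a<1$. Collapse occurs exactly when $a\le a_*$. The standard choice $a=1/(nd)$ therefore always collapses, while $a=1/2$ collapses only for square matrices.

The brain network model of Duan et al. (2018) has $68$ rows and $20$ columns, so $a_*=19/86$. Its likelihood, with the other parameters integrated out, satisfies (d). Subject effects on the connection between regions $k\ne l$ enter through the products $u_{kj}u_{lj}$, and these all vanish at a coordinate frame. For $a\le19/86$, the limiting model thus has no variation between subjects in these connection probabilities. Our results are asymptotic in $\lambda$, and we draw no conclusion about the numerical output reported there at $\lambda=10^{-3}$.

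The horseshoe has $\phi(u)\asymp\log(1+u^{-2})$ (Carvalho et al., 2010), so $\alpha=1$ and any $a\in(1/2,1)$ may be used. Three cases arise.

- With a fixed global scale, it never collapses.
- With a half-Cauchy global scale, $\beta=d+1$. It collapses exactly when $d\ge4$, whatever $n$, and then $Z_\lambda\asymp\lambda^{2d+1}$.
- With a half-Cauchy scale for each column, the sharp prior is proper exactly when $d\le4$, and collapse occurs for $d\ge6$.

## Appendix A: Proof of Proposition 1

We reduce the problem to monomials by resolution of singularities, as in singular learning theory (Watanabe, 2009). The resolution is never computed. We constrain its exponents by measuring differential forms in logarithmic coordinates, a real version of the norm studied by Temkin (2016). The averaging in Lemma 1(iii) is a semistability argument in the manner of Kempf and Ness (1979); see Gressman (2019) for the use of that idea in measure estimates.

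### A.1 Volumes in a Tangent Space

Let $Q\in\mathcal V$ have columns $q_j$, and complete them to an orthonormal basis by $o_1,\dots,o_m$. Put
$$\omega_{jk}=q_j'\,\mathrm dq_k=-\omega_{kj},\qquad \eta_{lj}=o_l'\,\mathrm dq_j,\qquad \Theta=\bigwedge_{j<k}\omega_{jk}.$$
The $\omega_{jk}$ with $j<k$ and the $\eta_{lj}$ form a basis of covectors at $Q$. Their wedge product is, up to sign, a fixed multiple of the volume form of $\mu$. The forms $\omega_{jk}$ and $\Theta$ are defined on all of $\mathcal V$.

Let $K$ be a nondegenerate centred ellipsoid in the tangent space at $Q$. Give covectors the Euclidean norm $\|\eta\|=\sup_K\eta$, and write $[\,\cdot\,]$ for the volume of the parallelepiped spanned by a list of covectors. Define
$$V=[\omega_{jk}\,(j<k),\ \text{all }\eta_{lj}],\qquad V_j=[\omega_{kj}\,(k\ne j),\ \eta_{1j},\dots,\eta_{mj}],$$
$$A=[\omega_{jk}\,(j<k)],\qquad A_j=[\omega_{kj}\,(k\ne j)],\qquad B=V/A .$$

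**Lemma 1.**

*(i) $\prod_jV_j\ge B\prod_jA_j\ge BA^2=AV$.*

*(ii) If $\prod_jA_j\le MA^2$, then $A\ge M^{-2D}\prod_{j<k}\|\omega_{jk}\|$.*

*(iii) If $|\mathrm d\Theta|\le MA$ on $K^{D+1}$, then $V^{d-1}\le CA^{n-1}$, where $C$ depends only on $M,n,d$.*

*Proof.* (i) Project the $\eta_{lj}$ orthogonally off the span of all the $\omega_{jk}$. The projections have volume $B$. Those with a given $j$ have volume $B_j$, say. Then $\prod B_j\ge B$. Also $V_j\ge A_jB_j$, since projecting off a larger subspace reduces volume. This proves the first inequality.

The second is Shearer's argument. Order the pairs $e=\{j,k\}$ arbitrarily. By Gram–Schmidt, $A$ is the product over $e$ of the distance from $\omega_e$ to the span of its predecessors. Likewise $A_j$ is the product over $e\ni j$ of the distance to the span of the predecessors that contain $j$. Each of the latter distances is at least the former, and each $e$ occurs for two values of $j$.

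(ii) Under the hypothesis, each ratio of distances just considered is at most $M$, for every ordering. Thus, for any set $S$ of pairs other than $e=\{j,k\}$, discarding the pairs that do not contain $j$ multiplies the distance from $\omega_e$ to the span by at most $M$. Next discard the pairs that do not contain $k$. Nothing remains, so the original distance is at least $M^{-2}\|\omega_e\|$. Multiply over $e$.

(iii) It suffices to prove $B^{d-1}\lesssim A^m$, which is trivial if $m=0$. The common kernel of the $\omega_{jk}$ is $H=\{\xi\in\mathbb R^{n\times d}:Q'\xi=0\}$. Let $K\cap H$ have Frobenius-orthonormal axes $\xi_r$ and semi-axes $\ell_r$. The $\eta_{lj}$ are orthonormal coordinates on $H$, so $\prod\ell_r=B$.

Let the image of $K$ under $(\omega_{jk})_{j<k}$ have orthonormal axes $T_1,\dots,T_D$ and semi-axes $p_e$, so that $\prod p_e=A$. Choose $\zeta_e\in K$ with image $p_eT_e$. Regard $T_e$ as an antisymmetric matrix, and put $\theta_e=\sum_{j<k}(T_e)_{jk}\omega_{jk}$ with constant coefficients. Then
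$$\Theta=\pm\bigwedge_e\theta_e,\qquad \mathrm d\theta_e(\xi,\tilde\xi)=\langle\xi T_e,\tilde\xi\rangle .$$
Evaluate $\mathrm d\Theta$ on $\ell_r\xi_r$, $\ell_{r'}\xi_{r'}$ and the $\zeta_f$ with $f\ne e$. Only the term containing $\mathrm d\theta_e$ survives, and the hypothesis gives
$$\ell_r\ell_{r'}\rho_{err'}^{1/2}\le Mp_e,\qquad \rho_{err'}=\langle\xi_rT_e,\xi_{r'}\rangle^2 .\tag{4}$$
The weights $\rho_{err'}$ are symmetric in $r,r'$. Since $\operatorname{tr}(T_eT_e')=2$ and $\sum_eT_eT_e'=(d-1)I_d$, they satisfy
$$\sum_{r,r'}\rho_{err'}=2m,\qquad\sum_{e,r'}\rho_{err'}=d-1 .$$
Raise (4) to the power $\rho_{err'}$ and multiply over all triples of positive weight. As $\rho^{\rho/2}$ is bounded below, we obtain $B^{2(d-1)}\lesssim A^{2m}$. ∎

### A.2 Exponents of a Resolution

Apply real-analytic resolution of singularities to the product of the entries on the compact manifold $\mathcal V$ (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Ch. 2). It gives finitely many analytic maps $y\mapsto Q(y)$ from $[-1,1]^N$ whose images cover $\mathcal V$, such that in each of them
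$$q_{ij}(y)=\chi_{ij}(y)\prod_ry_r^{k_{ijr}},\qquad Q^*\mu=|\chi(y)|\prod_r|y_r|^{h_r-1}\,\mathrm dy .$$
Here $k_{ijr}\ge0$ and $h_r\ge1$ are integers, and $\chi_{ij},\chi$ are analytic and nowhere zero. By taking small charts and rescaling, we may assume that the power series converge on a neighbourhood of the closed unit polydisc. Fix one chart and define the linear map $w(z)_{ij}=\sum_rk_{ijr}z_r$.

**Lemma 2.** *For all $z\in[0,\infty)^N$ we have $h'z\ge(1-a_*)|w(z)|$. If equality holds, then $w(z)\in\mathcal C$, and the map $w(\cdot)$ is injective on the real vectors supported in $\{r:z_r>0\}$.*

*Proof.* Write $w=w(z)$. We follow a curve $y_r=c_r\epsilon^{z_r}$ as $\epsilon\to0$, with $(c_r)\in(0,1)^N$ to be chosen. Constants in this proof may depend on the curve. Along it, $|q_{ij}|\asymp\epsilon^{w_{ij}}$. The limit of $Q$ has rank $d$, so $w$ vanishes on some transversal $\{(i_j,j)\}$.

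*The inequality.* Let $K$ be the unit ball of the inner product for which the fields $X_r=y_r\partial/\partial y_r$ are orthonormal. Then $V\asymp\epsilon^{h'z}$ and $\|\mathrm dq_{ij}\|\lesssim|q_{ij}|$. The covectors defining $V_j$ are orthonormal coordinates of $\mathrm dq_j$ in $q_j^\perp$. Therefore
$$V_j=\frac{[\mathrm dq_{ij}\,(i\ne i_j)]}{|q_{i_jj}|}\lesssim\epsilon^{\sum_iw_{ij}} .\tag{5}$$

Let $f=\sum_kf_ky^k$ be a coefficient of $\Theta$ in the frame $(X_r)$ that is not identically zero, and let $p=\min\{k'z:f_k\ne0\}$. Along the curve, $X_rf=O(\epsilon^p)$. Moreover, $\epsilon^{-p}f$ tends to $\sum_{k'z=p}f_kc^k$, which is a nonzero analytic function of $(c_r)$. Choose $(c_r)$ outside the zero sets of these finitely many functions. Then $|X_rf|\lesssim|f|\le A$.

The $X_r$ commute, so the coefficients of $\mathrm d\Theta$ are signed sums of terms $X_rf$. Lemma 1(iii) thus applies with bounded $M$. Together with (5) and Lemma 1(i), it gives
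$$\epsilon^{|w|}\gtrsim\prod_jV_j\ge B\prod_jA_j\ge AV\gtrsim V^{1/(1-a_*)}\asymp\epsilon^{h'z/(1-a_*)} .\tag{6}$$
This proves the inequality.

*Membership of $\mathcal C$.* Suppose that equality holds. All terms of (6) are then comparable. In particular $A\asymp\epsilon^{a_*|w|}$, Lemma 1(ii) applies with bounded $M$, and (5) is two-sided.

The last fact says that the bounded covectors $\mathrm dq_{ij}/q_{ij}$, $i\ne i_j$, span a volume bounded below. The norm of any linear combination of them therefore dominates its coefficients. For $k\ne j$ put $\rho=q_{i_jk}/q_{i_jj}$. Since $q_j'\,\mathrm dq_j=0$,
$$\omega_{kj}=\sum_{i\ne i_j}(q_{ij}q_{ik}-\rho q_{ij}^2)\,\frac{\mathrm dq_{ij}}{q_{ij}} .$$
Hence $|q_{ij}q_{ik}-\rho q_{ij}^2|\lesssim\|\omega_{kj}\|$ for every $i$, the left side being zero for $i=i_j$. Summing over $i$ and using orthonormality gives $|\rho|\lesssim\|\omega_{kj}\|$. Consequently
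$$\|\omega_{kj}\|\gtrsim\max_i|q_{ij}q_{ik}|\asymp\epsilon^{\gamma_{jk}},\qquad\text{where }\gamma_{jk}=\min_i(w_{ij}+w_{ik}).$$
Lemma 1(ii) now yields $a_*|w|\le\Gamma$, where $\Gamma=\sum_{j<k}\gamma_{jk}$.

Conversely, $w_{i_jk}\ge\gamma_{jk}$ for $j\neq k$, so the rows of the transversal contribute at least $2\Gamma$ to $|w|$. Every other row contributes at least $\Gamma/(d-1)$, because $w_{ij}+w_{ik}\ge\gamma_{jk}$. The total is at least $\Gamma/a_*$, so all these inequalities are equalities. Set $\gamma_{jj}=0$. Then $\gamma_{jk}\le w_{i_lj}+w_{i_lk}=\gamma_{lj}+\gamma_{lk}$, and hence $w\in\mathcal C$.

*Injectivity.* Still assuming equality, suppose that $w(\zeta)=0$ for a Euclidean unit vector $\zeta$ supported in $\{r:z_r>0\}$. Let $X=\sum\zeta_rX_r$. For some $\sigma>0$ and all $i,j$,
$$X\log|q_{ij}|=X\log|\chi_{ij}|=O(\epsilon^\sigma).$$
Stretch $K$ by the factor $\epsilon^{-\sigma}$ along $X$. This preserves $\|\mathrm dq_{ij}\|\lesssim|q_{ij}|$, so (5) and Lemma 1(i) still give $AV\lesssim\epsilon^{|w|}$. But the stretch multiplies $V$ by $\epsilon^{-\sigma}$ and does not decrease $A$, while originally $AV\asymp\epsilon^{|w|}$. This is a contradiction. ∎

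### A.3 The Small-Ball Bounds

*Proof of (2).* In each orthant of each chart, substitute $|y_r|=e^{-z_r}$. The contribution to $P(w)$ is at most a constant times the integral of $e^{-h'z}$ over those $z\ge0$ with $w(z)\ge w-C$ entrywise. On this set, $|w(z)|\ge|w|+|w(z)-w|-C'$.

By Lemma 2, the linear form $h'z-(1-a_*)|w(z)|$ has nonnegative coefficients. Write $z=z^0+z^1$, where $z^0$ is supported on the indices with zero coefficient and $z^1$ on the rest. The integrand is then at most a constant times
$$\exp\{-(1-a_*)|w|-2c\,|w(z^0)-w|-c\,|z^1|\}.$$
Since $w(z^0)\in\mathcal C$, half of the middle term supplies the factor $\exp\{-c\operatorname{dist}(w,\mathcal C)\}$. The map $z^0\mapsto w(z^0)$ is injective, so the integral of $\exp\{-c|w(z^0)-w|-c|z^1|\}$ is bounded uniformly in $w$. ∎

*Proof of (3).* By compactness it suffices to bound the contribution of a small neighbourhood of a fixed $Q\in\mathcal V$. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^{n\times d}$ onto the normal space $\{QS:S=S'\}$. Its diagonal entries are
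$$p_{ij}=\tfrac12\Big(q_{ij}^2+\sum_kq_{ik}^2\Big).$$
For sets $F$ of $s$ positions, the principal minors $\det\mathsf P_F$ form a probability distribution with inclusion probabilities $p_{ij}$. To see this, write $\mathsf P=\Psi\Psi'$ with $\Psi'\Psi=I_s$, expand $\det\{\Psi'\operatorname{diag}(x)\Psi\}$ by Cauchy–Binet, and evaluate and differentiate at $x=(1,\dots,1)$.

If $\det\mathsf P_F>0$, then no nonzero tangent vector is supported in $F$, so the entries outside $F$ are local coordinates. The contribution to $P(w)e^{|w|}$ is therefore $\lesssim\exp(\sum_Fw_{ij})$. Taking the weighted geometric mean over $F$ bounds it by a constant times $\exp(\sum p_{ij}w_{ij})$.

Where $q_{ij}\ne0$ we may assume that $w_{ij}$ is bounded, since otherwise the contribution vanishes. Where $q_{ij}=0$ we have $p_{ij}\le1/2$. Furthermore, $\sum_ip_{ij}=(d+1)/2$ and $p_{ij}\ge q_{ij}^2$, so the zeros of column $j$ have total weight at most $(d-1)/2$. Now use $w_{ij}\le t_j+(w_{ij}-t_j)_+$. ∎

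## Appendix B: Proofs of Theorems 1–3

### B.1 Reduction to Tubes

Let $\Pi_\epsilon$ be the restriction of $\Pi$ to the tube $\{\|\nu\|\le\epsilon\}$, and let $T(\epsilon)$ be its total mass. Since $\pi$ is bounded below near $\mathcal V$, we have $T(\epsilon)\gtrsim\epsilon^s$ for small $\epsilon$. The identity
$$e^{-u/\lambda}=\lambda^{-1}\int_u^\infty e^{-\epsilon/\lambda}\,\mathrm d\epsilon$$
expresses the relaxed prior as a mixture of the laws $\Pi_\epsilon/T(\epsilon)$. Its normalizing constant is $\lambda^{-1}\int e^{-\epsilon/\lambda}T(\epsilon)\,\mathrm d\epsilon$, and the mixing distribution concentrates at zero.

It follows that weak limits of $\Pi_\epsilon/T(\epsilon)$ pass to the relaxed prior. Bounds on $T(\epsilon)$ of the form $\epsilon^p|\log\epsilon|^k$ pass to its normalizing constant. If $T(\epsilon)\asymp\epsilon^p$, then $\log(\epsilon/\lambda)$ is tight under the mixing distribution. By (d), the likelihood only reweights limits and changes constants. It therefore suffices to prove the corresponding statements for $\Pi_\epsilon$. We write $\epsilon=e^{-L}$ with $L$ large.

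### B.2 Upper Bounds

If $\beta=\infty$, then in all upper bounds we replace the infinite exponents by finite ones, large enough that the first term of (1) is strictly the smallest. This leaves $\kappa$ unchanged. For $w\ge0$ and $t\ge0$, define
$$x=\sum_{i,j}(w_{ij}-t)_+,\qquad v=\sum_{i,j}(t-w_{ij})_+-dt,$$
$$g=\min\{a_*|w|-c_0\operatorname{dist}(w,\mathcal C),\ Dt+x/2,\ D\},\qquad G(w,t)=g-\beta t-ax-\alpha v .$$
The function $G$ is Lipschitz and piecewise affine. Let $\mathcal W$ be the set of $(w,t)\in[0,1]^{n\times d}\times[0,1]$ for which $w$ vanishes on a transversal. Let $\bar w(U)$ be the matrix of the numbers $-\log|u_{ij}|$, clipped to $[0,L]$.

**Lemma 3.** *For every Borel set $S$,*
$$\Pi_\epsilon(S)\lesssim\epsilon^s\sum\exp\{L\,G(w/L,t/L)\},$$
*where the sum is over the integer points $(w,t)\in L\mathcal W$ with $\operatorname{dist}\{w,\bar w(S)\}\le C$.*

*Proof.* A point of the tube is within $O(\epsilon)$ of its polar factor. So the set of $Q\in\mathcal V$ within $C\epsilon$ of it has $\mu$-measure $\gtrsim\epsilon^N$. By Fubini's theorem,
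$$\Pi_\epsilon(S)\lesssim\epsilon^{-N}\int\Pi\Big(\max_{i,j}|u_{ij}-q_{ij}|\le C\epsilon\Big)\,\mu(\mathrm dQ),$$
where the integral is over those $Q$ within $C\epsilon$ of $S$.

Put $\psi(u)=\min(u^a,u^{-\alpha})$, so that $u\phi(u)\lesssim\psi(u)$. Let $\bar q=\max(|q|,\epsilon)$, and let $\bar\tau$ be $\tau$ clipped to $[\epsilon,1]$. For $|q|\le1$,
$$\mathrm{pr}(|u_{ij}-q|\le C\epsilon\mid\tau)\lesssim(\epsilon/\bar q)\,\psi(\bar q/\bar\tau).$$
For $|q|\ge2C\epsilon$ this follows by bounding the density, since moving $\tau$ towards $|q|$ increases $\psi(|q|/\tau)$. For smaller $|q|$, the probability is $\lesssim\min\{1,(\epsilon/\tau)^a\}\le(\epsilon/\bar\tau)^a$.

Group the pairs $(Q,\tau)$ by the integer parts $(w,t)$ of $\bar w(Q)$ and $-\log\bar\tau$. One group contributes at most a constant times
$$\epsilon^sP(w)e^{|w|}\exp\Big\{-bt-a\sum(w_{ij}-t)_+-\alpha\sum(t-w_{ij})_+\Big\}.$$
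Apply (2), and apply (3) once with all $t_j=t$ and once with all $t_j=L$. This gives the stated summand.

Finally, by Cauchy–Binet every $Q\in\mathcal V$ has a transversal whose entries are bounded away from zero. Resetting these entries of $w$ to zero changes the summand by a bounded factor, and is a boundedly many-to-one operation. ∎

We use an elementary fact to estimate such sums. Let $\mathcal P$ be a finite union of compact polytopes, on which $G$ attains its maximum $G^*$ on a set $\mathcal P^*$ of dimension $k$. Then
$$G\le G^*-c\operatorname{dist}(\cdot,\mathcal P^*)\ \text{ on }\mathcal P,\qquad\sum_{p\in L\mathcal P\ \text{integer}}e^{LG(p/L)}\lesssim L^ke^{LG^*}.\tag{7}$$
For the first bound, triangulate $\mathcal P$ so that $G$ is affine on each simplex, and use barycentric coordinates. The second follows because $O\{L^k(1+R)^{C}\}$ integer points lie within distance $R$ of $L\mathcal P^*$.

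We now maximize $G$. On $\mathcal W$ we have $v\ge0$ and $|w|\le d(n-1)t+x$. Since $a_*d(n-1)=2D(1-a_*)$,
$$g\le f(t,x):=\min\{2D(1-a_*)t+a_*x,\ Dt+x/2\}.$$
The function $f$ equals $D$ at each of the points
$$(t,x)=(0,D/a_*),\qquad(1/2,D),\qquad(1,0),\tag{8}$$
and is linear on the two cones spanned by consecutive points. At these points, $\beta t+ax$ equals $D$ times the respective terms of (1). Therefore
$$\beta t+ax\ge\kappa f(t,x)\ge\kappa g.\tag{9}$$
If only one term attains the minimum in (1), the first inequality is strict off the ray through the corresponding point of (8).

For $\kappa>1$, (9) gives
$$G\le-(1-1/\kappa)(\beta t+ax)\le-c(t+|w|).\tag{10}$$
For $\kappa\le1$, it gives $G\le(1-\kappa)D$, and equality requires
$$v=0,\qquad\beta t+ax=\kappa g,\qquad\text{and }g=D\text{ if }\kappa<1.\tag{11}$$

### B.3 Lower Bounds

Let $E_0$ consist of the first $d$ columns of $I_n$. By the inverse function theorem, $\Phi(U)=((u_{ij})_{i>j},\nu(U))$ is a coordinate system near $E_0$. For a small fixed $\delta_0$, let $R(w)$ be the set given in these coordinates by
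$$\delta_0e^{-w_{ij}-1}<u_{ij}\le\delta_0e^{-w_{ij}}\quad(i>j),\qquad\|\nu(U)\|\le\delta_0\epsilon .$$

**Lemma 4.** *Let $\gamma$ be a semimetric bounded by $L$. Let $w\ge0$ satisfy $w_{jk}=\gamma_{jk}$ for $j,k\le d$, and $w_{ij}+w_{ik}\ge\gamma_{jk}$ for $i>d$. Let $0\le t\le\min_{i\ne j}w_{ij}$. If $\beta=\infty$, require $t=0$ and read $\beta t$ as $0$. If $a>1/2$, require $x=0$. Then*
$$\min\Big\{\epsilon^{-s}\Pi\{R(w)\},\ \int_{R(w)\cap\mathcal V}\pi\,\mathrm d\mu\Big\}\gtrsim\exp\Big(\sum_{j<k}\gamma_{jk}-\beta t-ax\Big).$$

*Proof.* For $U\in R(w)$, follow the path $\Phi^{-1}\{\sigma\Phi(U)\}$, $0\le\sigma\le1$. Along it, let $M=\max_{j<k}|u_{jk}|e^{\gamma_{jk}}$. Solving $\sum_iu_{ij}u_{ik}=\nu_{jk}$ for the term $u_{jj}u_{jk}$, and using the triangle inequality for $\gamma$, gives
$$M\le C\{\delta_0+(M+\delta_0)^2\}.$$
The quantity $M$ is continuous and starts at zero. For small $\delta_0$ it therefore never reaches $2C\delta_0$. Hence $|u_{ij}|\lesssim e^{-w_{ij}}$ on $R(w)$ for all $i,j$.

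Restrict $\tau$ to an interval on which $\tau\asymp e^{-t}$ and which has probability $\gtrsim e^{-bt}$. If $\beta=\infty$, use a fixed compact interval of positive probability. Assumptions (a)–(c) then give $\pi\gtrsim\exp(|w|-\beta t-ax)$ on $R(w)$. The coordinates $(u_{ij})_{i>j}$ range over a volume of order $\exp(-|w|+\sum_{j<k}\gamma_{jk})$, and $\nu$ ranges over a volume of order $\epsilon^s$. ∎

Suppose that $\kappa\le1$, and take $\gamma_{jk}=\ell\le L$ for all $j\ne k$. Choose the common value of $w$ in the rows $i>d$ and the value of $t$ to be $(\ell/2,0)$, $(\ell/2,\ell/2)$ or $(\ell,\ell)$, according to which term of (1) is smallest.

The requirements of Lemma 4 hold, because the smallest term is the first if $\beta=\infty$ and the third if $a>1/2$. In each case the lower bound is $e^{(1-\kappa)D\ell}$. Distinct integers $\ell$ give disjoint sets $R(w)$. Consequently
$$Z_0=\infty,\qquad T(\epsilon)\gtrsim\epsilon^s\max\{e^{(1-\kappa)DL},\,L\}.\tag{12}$$

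We need a refinement when $\kappa=a/a_*\le1$. Define
$$\mathcal M=\begin{cases}\mathcal C\cap[0,1]^{n\times d},&\kappa=1,\\ \{w\in\mathcal C:\gamma_{jk}=1\text{ for all }j\ne k\},&\kappa<1.\end{cases}$$
This is a union of congruent convex polytopes, one for each transversal. In the piece of $L\mathcal M$ belonging to $E_0$, choose $\gtrsim L^{\dim\mathcal M}$ points at mutual sup-norm distance at least one. The entries with $i>j$ determine $w$, so the sets $R(w)$ are disjoint. Lemma 4 with $t=0$ gives
$$T(\epsilon)\gtrsim\epsilon^se^{(1-\kappa)DL}L^{\dim\mathcal M}.\tag{13}$$

### B.4 Proof of Theorem 1

(i) Lemma 3 and (10) give $T(\epsilon)\lesssim\epsilon^s$. For $\epsilon\le\delta$ they also give
$$\Pi_\epsilon\big(\min|u_{ij}|\le\delta\big)\lesssim\epsilon^s\delta^c.\tag{14}$$
By (a), $\tau^{-1}\phi(u/\tau)\le1/(2|u|)$. Dominated convergence then shows that $\pi$ is continuous off the coordinate hyperplanes.

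Let $\varphi$ be bounded and continuous, and zero near those hyperplanes. The co-area formula gives
$$\epsilon^{-s}\int\varphi\,\mathrm d\Pi_\epsilon\to C_1\int\varphi\pi\,\mathrm d\mu,$$
where $C_1>0$ does not depend on $\varphi$. Letting such functions increase to one off the hyperplanes shows that $Z_0<\infty$. By (14), the limit extends to every bounded continuous $\varphi$.

(ii) By (12), $Z_0=\infty$. Let $S_\delta$ be the set of matrices with at least $d+1$ entries of modulus greater than $\delta$. For small $\delta$, a point of the tube outside $S_\delta$ is within $O(\delta+\epsilon)$ of $\mathcal E$. We show that $\Pi_\epsilon(S_\delta)=o\{T(\epsilon)\}$ for each fixed $\delta$.

Let $\mathcal W^+$ be the part of $\mathcal W$ on which $w$ has at least $d+1$ zeros. Resetting one more bounded entry to zero, we may restrict the sum in Lemma 3 for $S_\delta$ to $L\mathcal W^+$, at the cost of a constant depending on $\delta$.

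Suppose that $G=(1-\kappa)D$ at a point of $\mathcal W^+$. There $v\ge t$, so (11) forces $t=0$ and
$$a|w|=\kappa g\le\kappa a_*|w|-\kappa c_0\operatorname{dist}(w,\mathcal C).$$
Since $a\ge\kappa a_*$, we conclude that $w\in\mathcal C$, and that either $w=0$ or $\kappa=a/a_*$. There are three cases.

*Case 1: $\kappa<a/a_*$ and $\kappa<1$.* Here $w=0$ gives $g=0$, contrary to (11). So the maximum of $G$ on $\mathcal W^+$ is strictly below $(1-\kappa)D$. The claim follows from (7) and (12).

*Case 2: $\kappa<a/a_*$ and $\kappa=1$.* The only maximizer on $\mathcal W^+$ is the origin. By (7), $\Pi_\epsilon(S_\delta)\lesssim\epsilon^s$, whereas $T(\epsilon)\gtrsim\epsilon^sL$.

*Case 3: $\kappa=a/a_*$.* Here $w\in\mathcal M$. Indeed, if $\kappa<1$ then $\sum_{j<k}\gamma_{jk}=a_*|w|=g=D$, and every $\gamma_{jk}\le1$. Each convex piece of $\mathcal M$ contains a point with only $d$ zeros, given by $\gamma_{jk}=1$ and the value $1/2$ in the remaining rows. The points of $\mathcal M$ with more than $d$ zeros therefore form a set that is empty or has dimension less than $\dim\mathcal M$. The claim follows from (7) and (13).

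Thus every limit point of $\Pi_\epsilon/T(\epsilon)$ is supported on $\mathcal E$. It is also invariant under signed permutations of the rows, which act transitively on $\mathcal E$. It is therefore uniform. ∎

### B.5 Proof of Theorem 2

(i) The case $\kappa>1$ was proved in B.4. For $\kappa\le1$, combine Lemma 3, (7) and (12), noting that $\epsilon^se^{(1-\kappa)DL}=\epsilon^{d+\kappa D}$.

(ii) Only the first term of (1) is minimal. By (9) and (11), any point of $\mathcal W$ with $G=(1-\kappa)D$ has $t=0$. As in B.4, it then has $w\in\mathcal M$. So (7) matches (13), with $k=\dim\mathcal M$.

It remains to compute this dimension. If $d=2$, the cone $\mathcal C$ has one parameter $\gamma_{12}$ and one further parameter for each of the $n-2$ remaining rows. If $d=n$, its parameters are the $D$ values $\gamma_{jk}$. If $3\le d<n$, Definition 1 forces all remaining rows to equal one vector $\sigma\ge0$, with $\gamma_{jk}=\sigma_j+\sigma_k$, which gives $d$ parameters. Fixing $\gamma_{jk}=1$ leaves $n-2$ parameters in the first case and none in the others.

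(iii) At a point with $G=(1-\kappa)D$, (9) and (11) show that $(t,x)$ is the point of (8) belonging to the minimal term.

If this point is $(1,0)$, then $v=0$ forces $w=1$ off the transversal. At either of the other points, $a_*|w|\le2D(1-a_*)t+a_*x=D$. Then $g=D$ forces $w\in\mathcal C$ and $a_*|w|=D$. Hence every $\gamma_{jk}=1$, and since $d\ge3$ the remaining rows have all entries equal to $1/2$.

There are thus finitely many maximizers, and (7) and (12) give $T(\epsilon)\asymp\epsilon^{d+\kappa D}$. By Lemma 3 and the first bound in (7), the probability under $\Pi_\epsilon/T(\epsilon)$ that $\bar w(U)$ is farther than $R$ from $Lw$ for every maximizing $w$ is $O(e^{-cR})$. This gives the stated sizes off the transversal. The diagonal constraints then put the transversal entries within $O_p(\epsilon)$ of $\pm1$. ∎

### B.6 Proof of Theorem 3

In Lemma 3, group by the integer parts $t_j$ of $-\log\bar\tau_j$. Set
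$$t=\frac1d\sum_jt_j,\qquad x=\sum_{i,j}(w_{ij}-t_j)_+,\qquad v=\sum_{i,j}(t_j-w_{ij})_+-dt .$$
The scales contribute $e^{-bdt}$, and (3) allows unequal $t_j$. So Lemma 3 holds with the same formula for $G$ and with $\beta=d(b+\alpha)$, the sum now being over $(w,t_1,\dots,t_d)$.

We still have $v\ge0$ and $|w|\le d(n-1)t+x$, so (9)–(11) are unchanged. Lemma 4 and (12) hold on restricting every $\tau_j$ to the same interval. The proofs of Theorems 1(i) and 2(i), and of the criterion for $Z_0<\infty$, now apply as written.

In the proof of Theorem 2(iii), the values $t=0$ and $t=1$ force all $t_j=t$. The middle term of (1) can be the unique minimum only if $n>d$, since for $n=d$ it is the average of the other two. In that case $v=0$ gives $t_j\le1/2$, so again all $t_j=t$. The maximizers are therefore the same as before, and Theorem 2(iii) follows. It implies concentration on $\mathcal E$, and symmetry identifies the limit. ∎

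## Appendix C: Proof of Theorem 4

By Cauchy–Binet,
$$J_{\log}\le\sum_F|\det\nabla_F\nu|\prod_{i\in F}|\theta_i|,$$
where $F$ runs over the sets of $s$ coordinates. Fix one component $\prod_i\phi_i(\theta_i)$ of the mixture. By monotonicity,
$$2|u|\phi_i(u)\le\int_{-|u|}^{|u|}\phi_i\le1.\tag{15}$$

Fix $F$ and the coordinates outside it. By Bézout's theorem, each value of $\nu$ has at most $\prod_j\deg\nu_j$ preimages $\theta_F$ at which $\det\nabla_F\nu\ne0$. The area formula therefore gives
$$\int_{\|\nu\|\le\epsilon}|\det\nabla_F\nu|\,\mathrm d\theta_F\le C\epsilon^s\qquad\text{for all }\epsilon>0.$$
Use (15) for the coordinates in $F$, integrate out the others, and average over the mixture. Restricting to $|\theta_i|\le\delta$ gains a factor $\int_{-\delta}^\delta\phi_i$. This comes from (15) if $i\in F$, and from the integration if $i\notin F$. We obtain
$$\int_{\|\nu\|\le\epsilon}\pi J_{\log}\le C\epsilon^s,\qquad\int_{\|\nu\|\le\epsilon,\ \min_i|\theta_i|\le\delta}\pi J_{\log}\le C\epsilon^s\sum_i\mathrm{pr}(|\theta_i|\le\delta).$$

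The first bound and the identity in B.1 give integrability for every $\lambda$. The last sum tends to zero with $\delta$, so the second bound plays the role of (14). By (15), $\pi$ is continuous off the coordinate hyperplanes.

The co-area argument in the proof of Theorem 1(i) now applies. It shows that $\pi J_{\log}/J$ is integrable on $\mathcal D^\circ$, and that $\epsilon^{-s}\pi J_{\log}$, restricted to the tube, converges weakly to a positive multiple of the corresponding measure. That measure is nonzero, because $\pi J_{\log}>0$ on $\mathcal D^\circ$. The reduction in B.1 completes the proof. ∎
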